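\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}

\title{Sharp Bounds on the Barron Constant\\ for Model Auditing with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If a two-layer neural network fails to infer a sensitive attribute from the output of a model, then every adversary fails, provided that the conditional expectation of the attribute has an extension with a small Barron constant. Adding Gaussian noise to the output and truncating the result ensures that this constant is finite. We determine its size, for the best extension and the worst data distribution, in every dimension, at every noise level and for every truncation radius. For outputs in the unit ball of $\R^q$, noise variance $\gamma^2$ and a truncation that keeps most samples, it is
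\[
\Theta(\gamma^{-2})\,\big(1+\Theta(\gamma^{-2})\big)^{(q-1)/2},
\]
with absolute implied constants. The upper bound gives an auditing guarantee that needs no knowledge of the data distribution. The lower bound shows that this guarantee is informative for networks of polynomial size only if $\gamma^2=\Omega(q/\log q)$.
\end{abstract}

\section{Introduction}

Machine learning models can reveal who was in their training set \cite{shokri}, and their representations can expose attributes unrelated to their task \cite{song}. A common way to look for such leakage is to train an adversary that predicts the sensitive variable $S$ from the output $T$ of the model. A successful adversary demonstrates leakage. An unsuccessful one may simply have been too small.

Diaz, Kairouz, Liao and Sankar \cite{dkls} showed when failure is conclusive. They bounded the gap between the empirical loss of a two-layer network and the true loss of the best possible adversary in terms of the Barron constant of $\eta(t)=\E(S|T=t)$. Any extension of $\eta$ beyond the support of $T$ may be used. They observed that their regularity hypotheses can be enforced by adding a little Gaussian noise to $T$ and truncating, and they left open how to find the extension with the smallest constant.

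The value of the method depends on the size of this constant. The guarantee is vacuous unless the number of neurons exceeds its square, suitably normalized. Moreover, the auditor does not know $\eta$, and so needs a bound that holds for every distribution that the data might have. In this work we find the best such bound.

\subsection{Contributions}

Let $T$ take values in the unit ball of $\R^q$, add noise $\mathcal{N}(0,\gamma^2{\rm I}_q)$, and truncate to the ball of radius $r$. How large can the smallest Barron constant be? We denote the answer by $C^*(q,\gamma,r)$. Theorem~\ref{Thm:Main} shows that, for absolute constants $c,K>0$ and all $q$, $\gamma$ and $r$,
\begin{equation}
\label{eq:Main}
\frac{c}{\gamma^2}(1+c\Lambda)^{\frac{q-1}{2}}\leq C^*(q,\gamma,r)\leq\frac{K}{\gamma^2}(1+K\Lambda)^{\frac{q-1}{2}},\qquad\Lambda:=\frac{r^2}{\gamma^2(q\gamma^2+r)}.
\end{equation}
For the radius $r=1+3\gamma\sqrt q$, which keeps most samples, $\Lambda$ is of order $\gamma^{-2}$. Hence: (i) for scalar outputs the constant is $\Theta(\gamma^{-2})$ at every noise level; (ii) in a fixed dimension it grows as $\gamma^{-(q+1)}$ when $\gamma\to0$; and (iii) at any fixed noise level, however large, it is exponential in the dimension.

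The main difficulty in the upper bound is that $\eta$ is a quotient whose denominator varies over an exponentially large range. We perform the division by induction on the radius of the ball, which gives a bound that does not depend on the dimension. For the lower bound, $S$ indicates whether $T$ lies at the origin or on a sphere. The corresponding $\eta$ has a complex pole close to the real ball, and we show that this forces every extension to have a large constant.

\subsection{Related Work}

The closest work is by Diaz, Kairouz and Sankar \cite{dks}. They bound the Barron constant by integrals of derivatives and obtain estimates of optimal order for scalar $T$ when the noise is large. They also give a second guarantee based on the Barron constant of the log-likelihood ratio, and our lower bound applies to that constant too. We know of no earlier matching bounds for small noise or for growing dimension. Welfert et al.\ \cite{welfert} avoid the Barron constant by using linear adversaries for specific families of distributions. Gitiaux and Rangwala \cite{gitiaux} use Gaussian noise to certify fair representations through the $\chi^2$ mutual information.

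On the technical side, estimating the constant with the Cauchy--Schwarz inequality and Plancherel's theorem goes back to \cite{barron}. Dividing locally and patching with a partition of unity is Wiener's idea \cite{wiener}. Bounds on the norm of an inverse fail in general \cite{nikolski} and hold under additional smoothness \cite{gk}, but we need their sharp dependence on the dimension. The geometric step in our induction is the one behind the convergence of the perceptron \cite{novikoff}. Lee et al.\ \cite{lee}, inspired by \cite{eldan}, constructed a radial function all of whose extensions have an exponentially large Barron constant. Wojtowytsch \cite{wojtowytsch} used rotational averaging and polynomial approximation to study radial ReLU networks. Our example is also radial, but we cannot choose its profile freely, since it has to be a conditional expectation under Gaussian noise.

\section{Preliminaries}

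This section fixes notation and lists the classical facts that we use. The letters $c$ and $K$ denote positive absolute constants, small and large respectively, whose values may change between occurrences. We write $B_r$ for the closed Euclidean ball of radius $r$ around the origin. In $\R^q$ we have $\textnormal{vol}(B_r)\leq(Kr/\sqrt q)^q$. The unitary Fourier transform of $g$ is denoted by $\hat g$.

Following \cite{barron,dks}, the smallest Barron constant of a function $f$ on $B_r$ is
\begin{equation}
C(f;r):=\inf_\mu\int\|\omega\|\dd|\mu|(\omega),
\end{equation}
where $\mu$ ranges over the locally finite complex measures on $\R^q\setminus\{0\}$ for which this integral is finite and
\begin{equation}
\label{eq:Rep}
f(t)=f(0)+\int(e^{\ii\omega\cdot t}-1)\dd\mu(\omega),\qquad t\in B_r.
\end{equation}
The Fourier transform of any extension used in \cite{dkls} provides such a measure. The quantity $C(f;r)$ is non-decreasing in $r$ and is at least $\|\nabla f(0)\|$. It satisfies $C(f(a\,\cdot);r)=aC(f;ar)$ for $a>0$. It does not increase when $f$ is restricted to a linear subspace, as is seen by projecting $\omega$.

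Let $\A$ be the set of functions $g(t)=\int e^{\ii\omega\cdot t}\dd\mu(\omega)$ on $\R^q$ for which
\[
|g|_0:=\int\dd|\mu|,\qquad|g|_1:=\int\|\omega\|\dd|\mu|,\qquad\|g\|_\A:=|g|_0+|g|_1
\]
are finite. If $f=g$ on $B_r$, then $C(f;r)\leq|g|_1$. Since products correspond to convolutions,
\begin{equation}
\label{eq:Leibniz}
|g_1g_2|_0\leq|g_1|_0|g_2|_0,\qquad|g_1g_2|_1\leq|g_1|_0|g_2|_1+|g_1|_1|g_2|_0.
\end{equation}
Thus $\A$ is a Banach algebra, and its norm is invariant under translations. If $v$ is a unit vector and $\varphi\in C^2(\R)$ vanishes outside an interval of length $4$, then the Cauchy--Schwarz inequality and Plancherel's theorem on $\R$ give
\begin{equation}
\label{eq:Ridge}
\|t\mapsto\varphi(v\cdot t)\|_\A\leq K\max_{j\leq2}\|\varphi^{(j)}\|_\infty.
\end{equation}
By Fubini's theorem, the norm of an average of such functions is at most the average of their norms.

The next proposition collects standard properties of a normalized Bessel function; see \cite[Chs.~III and XV]{watson}.

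\begin{proposition}
\label{Prop:Bessel}
Let $d\geq2$ and let $\xi$ be the first coordinate of a uniformly distributed unit vector in $\R^d$. Its density on $(-1,1)$ is $\kappa_d(1-\xi^2)^{(d-3)/2}$, where $\kappa_d=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}{2}))$. The entire function $M_d(z):=\E e^{z\xi}$ satisfies
\[
M_d''(z)+\frac{d-1}{z}M_d'(z)=M_d(z)\quad\textnormal{and}\quad M_d(z)=\prod_{l\geq1}\left(1+\frac{z^2}{z_l^2}\right),
\]
where $z_1,z_2,\ldots$ are the positive zeros of the Bessel function of order $d/2-1$.
\end{proposition}

We also use two inequalities from complex analysis.

\begin{proposition}
\label{Prop:Complex}
(a) (Bernstein) If $P$ is a polynomial of degree at most $d$ and $|w|\geq1$, then $|P(\frac12(w+w^{-1}))|\leq|w|^d\max_{[-1,1]}|P|$.

(b) (Hadamard) If $H$ is holomorphic near the annulus $1\leq|w|\leq\varrho$ and $w_0$ lies in this annulus, then $|H(w_0)|\leq(\max_{|w|=1}|H|)^\tau(\max_{|w|=\varrho}|H|)^{1-\tau}$, where $\tau=1-\log|w_0|/\log\varrho$.
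\end{proposition}

\section{Problem Setup and Motivation}

We first recall the auditing guarantee, and then reduce the study of its constant to a problem with two parameters.

\subsection{General Setup}

Let $S\in\{\pm1\}$ be a sensitive variable and let $T\in B_1\subseteq\R^q$ be the output of the audited model. We make no other assumption on their joint distribution $P_{S,T}$. Let $Z\sim\mathcal{N}(0,{\rm I}_q)$ be independent of $(S,T)$ and let $\gamma,r>0$. The auditor observes a sample $\mathcal{S}_n$ of $n$ independent copies of $(S,T+\gamma Z)$, each conditioned on $T+\gamma Z\in B_r$. Under the squared-loss, the best adversary is the restriction to $B_r$ of
\[
\eta(y):=\E(S\,|\,T+\gamma Z=y).
\]
Let $\mathcal{L}$ be its true loss. Let $\mathcal{L}_{k,\mathcal{S}_n}$ be the minimal empirical loss of a two-layer network with $k$ hyperbolic tangent neurons. The following is \cite[Thm.~1]{dkls}, in the form given in \cite[Thm.~1]{dks}.

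\begin{proposition}
\label{Prop:Audit}
If $rC(\eta;r)\leq b$ and $\delta\in(0,1)$, then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:Audit}
\mathcal{L}_{k,\mathcal{S}_n}-\mathcal{L}\leq2(1+b)^2\sqrt{\frac{2\log(1/\delta)}{n}}+\frac{4b^2}{k}+\frac{8b}{\sqrt k}.
\end{equation}
\end{proposition}

The smallest $b$ for which the hypothesis holds under every distribution is $rC^*(q,\gamma,r)$, where
\[
C^*(q,\gamma,r):=\sup_{P_{S,T}}C(\eta;r).
\]

\subsection{Conditional Expectations as Quotients}

For $\varepsilon>0$, let $\F_\varepsilon$ be the set of functions on $\R^q$ of the form
\begin{equation}
\label{eq:Quotient}
f(t)=\frac{\int s\,e^{x\cdot t}\dd\nu(s,x)}{\int e^{x\cdot t}\dd\nu(s,x)},
\end{equation}
where $\nu$ is a probability measure on $\{\pm1\}\times B_\varepsilon$. Let $\nu_t$ be the probability measure proportional to $e^{x\cdot t}\nu$. The translate $f(t+\cdot)$ is given by \eqref{eq:Quotient} with $\nu_t$ in place of $\nu$, so $\F_\varepsilon$ is invariant under translations. Also, if $f\in\F_1$, then $f(\varepsilon\,\cdot)\in\F_\varepsilon$.

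By Bayes' rule, $\eta(y)=f(y/\gamma^2)$, where $f\in\F_1$ corresponds to $\nu\propto e^{-\|x\|^2/(2\gamma^2)}P_{S,T}$. Every $\nu$ arises in this way. Therefore,
\begin{equation}
\label{eq:Reduction}
C^*(q,\gamma,r)=\frac{\mathcal{C}_q(\beta)}{\gamma^2},\qquad\textnormal{where}\quad\beta:=\frac{r}{\gamma^2},\quad\mathcal{C}_q(\beta):=\sup_{f\in\F_1}C(f;\beta).
\end{equation}
We write $\Lambda_d:=\beta^2/(d+\beta)$, so that the parameter $\Lambda$ in \eqref{eq:Main} equals $\Lambda_q$.

\section{Main Results}

We prove three upper bounds on $\mathcal{C}_q(\beta)$, to be used for $\beta\leq\sqrt q$, for $\sqrt q\leq\beta\leq q$ and for $\beta\geq q$. We then give one family of examples that matches all three.

\subsection{A Dimension-Free Upper Bound}

The next theorem rests on the following observation. If $t\in B_R$ and $|x\cdot t|$ is not small, then $t$ lies in a cap of $B_R$. This cap fits inside a smaller ball, on which an extension of $f$ is available by induction. What remains of the denominator in \eqref{eq:Quotient} is close to $1$ in $\A$ and is easy to invert.

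\begin{theorem}
\label{Thm:DimFree}
There is an absolute constant $\varepsilon\in(0,1/2]$ with the following property. For every $q\geq1$, every $f\in\F_\varepsilon$ and every ball of radius $R\geq0$, there is $g\in\A$ that equals $f$ on that ball and satisfies $\|g\|_\A\leq4e^{32R^2}$. In particular, for all $q$ and $\beta$,
\begin{equation}
\label{eq:Upper1}
\mathcal{C}_q(\beta)\leq Ke^{K\beta^2}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a smooth function $\psi$ supported in $[-2/3,2/3]$ with $\sum_{m\in\mathbb{Z}}\psi(u-m)=1$ for all $u\in\R$. Write each $x\in B_\varepsilon$ as $x=\|x\|v_x$ with $v_x$ a unit vector, and define
\[
e_{x,m}(t):=(e^{x\cdot t}-1)\,\psi(v_x\cdot t-m),\qquad m\in\mathbb{Z}.
\]
For $|u|\leq|m|+1$, the function $e^{\|x\|u}-1$ and its first two derivatives are bounded by $\varepsilon(|m|+1)e^{(|m|+1)/2}\leq K\varepsilon e^{|m|}$. By \eqref{eq:Ridge}, we can fix $\varepsilon$ so that
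\begin{equation}
\label{eq:Pieces}
\|e_{x,m}\|_\A\leq\tfrac14e^{|m|}\qquad\textnormal{for all }x\in B_\varepsilon,\ m\in\mathbb{Z}.
\end{equation}

We argue by strong induction on $\lfloor16R^2\rfloor$. By translation invariance, we may assume that the ball is $B_R$. If $|m|>3R$, then $e_{x,m}$ vanishes on $B_R$, since $|m|-2/3\geq|m|/3>R$. By \eqref{eq:Quotient}, we have $\int(s-f(t))e^{x\cdot t}\dd\nu=0$, that is,
\[
f(t)=f(0)+\int(s-f(t))(e^{x\cdot t}-1)\dd\nu.
\]
With $D:=\int e_{x,0}\dd\nu$, it follows that, on $B_R$,
\begin{equation}
\label{eq:Resolvent}
(1+D)f=f(0)+\sum_{|m|\leq3R}\int s\,e_{x,m}\dd\nu-\sum_{0<|m|\leq3R}\int e_{x,m}\,f\dd\nu.
\end{equation}

We now remove $f$ from the last sum. This sum is empty when $\lfloor16R^2\rfloor=0$, which covers the base case. Choose a finite set $\mathcal{W}$ of unit vectors and a measurable map $x\mapsto w_x\in\mathcal{W}$ with $R\|v_x-w_x\|\leq1/12$. Let $0<|m|\leq3R$. If $t\in B_R$ and $e_{x,m}(t)\neq0$, then
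\[
\textnormal{sign}(m)\,w_x\cdot t\geq|m|-\frac23-\frac1{12}\geq\frac{|m|}{4},\qquad\textnormal{so}\qquad\left\|t-\frac m4w_x\right\|^2\leq R^2-\frac{m^2}{16}.
\]
For each $w\in\mathcal{W}$, the induction hypothesis gives $g_{w,m}\in\A$ that equals $f$ on the ball with center $mw/4$ and squared radius $R^2-m^2/16$, with
\begin{equation}
\label{eq:Induction}
\|g_{w,m}\|_\A\leq4e^{32R^2-2m^2}.
\end{equation}
Then $e_{x,m}f=e_{x,m}g_{w_x,m}$ on all of $B_R$.

After this substitution, the right hand side of \eqref{eq:Resolvent} is an element $G$ of $\A$. Note that $\sum_{m\neq0}e^{|m|-2m^2}<3/4$, and that $e^{|m|}\leq e^{32R^2}e^{|m|-2m^2}$ for $|m|\leq3R$. Hence \eqref{eq:Pieces} and \eqref{eq:Induction} give
\[
\|G\|_\A\leq1+\frac14\cdot\frac74\,e^{32R^2}+\frac34\,e^{32R^2}\leq3e^{32R^2}.
\]
Since $\|D\|_\A\leq1/4$, the geometric series gives $\|(1+D)^{-1}\|_\A\leq4/3$. The function $g=(1+D)^{-1}G$ completes the induction. Finally, \eqref{eq:Upper1} follows from $C(f;\beta)=\varepsilon^{-1}C(f(\varepsilon\,\cdot);\beta/\varepsilon)$ for $f\in\F_1$.
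\end{proof}

\subsection{Upper Bounds on Large Balls}

For $\beta\geq\sqrt q$, the dimension can be used to improve \eqref{eq:Upper1}.

\begin{theorem}
\label{Thm:Large}
If $q\geq1$ and $\beta\geq\sqrt q$, then
\[
\textnormal{(a)}\quad\mathcal{C}_q(\beta)\leq(K\beta/\sqrt q)^q,\qquad\qquad\textnormal{(b)}\quad\mathcal{C}_q(\beta)\leq K^q\beta^{(q-1)/2}.
\]
\end{theorem}

\begin{proof}
(a) Let $\varepsilon$ and $\psi$ be as in the previous proof, let $f\in\F_\varepsilon$ and let $R=\beta/\varepsilon$. The function $\Psi(t)=\prod_{i=1}^q\psi(t_i)$ is supported in $B_{\sqrt q}$ and has $\|\Psi\|_\A\leq K^q$. For $j\in\mathbb{Z}^q$, Theorem~\ref{Thm:DimFree} gives $g_j$ equal to $f$ on $j+B_{\sqrt q}$ with $\|g_j\|_\A\leq4e^{32q}$. On $B_R$,
\[
f=\sum_{\|j\|\leq R+\sqrt q}\Psi(\cdot-j)\,g_j.
\]
This sum has at most $\textnormal{vol}(B_{R+2\sqrt q})\leq(K\beta/\sqrt q)^q$ terms, each of norm at most $K^q$. Rescaling proves (a).

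(b) Let $f\in\F_1$. For $t,y\in\R^q$ with $\|y\|\leq3/2$, we have $\textnormal{Re}\int e^{\ii x\cdot y}\dd\nu_t\geq\cos\|y\|>0$. Hence $f$ is holomorphic and bounded on the tube $\|\textnormal{Im}\,z\|<3/2$. Let $\bar x(t):=\int x\dd\nu_t$. Then $\|\bar x\|\leq1$, and differentiation gives $\textnormal{div}\,\bar x(t)=\int\|x-\bar x(t)\|^2\dd\nu_t$. Let $y$ be a unit vector. Under $\nu_t$, the variable $s-f(t)$ has mean zero and variance at most $1$. Since $\cos1>1/2$, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:Shift}
|f(t+\ii y)-f(t)|^2=\frac{\left|\int(s-f(t))(e^{\ii x\cdot y}-e^{\ii\bar x(t)\cdot y})\dd\nu_t\right|^2}{\left|\int e^{\ii x\cdot y}\dd\nu_t\right|^2}\leq4\,\textnormal{div}\,\bar x(t).
\end{equation}

Let $\ell:=\beta/\sqrt q\geq1$, $W(z):=\exp(-\sum_iz_i^2/(2\ell^2))$ and $g:=fW$. With respect to Lebesgue measure, $\|W\|_2^2=(\pi\ell^2)^{q/2}$. Integration by parts and a Gaussian integral give, respectively,
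\begin{gather*}
\int W^2\,\textnormal{div}\,\bar x\dd t\leq\int\|\nabla(W^2)\|\dd t\leq\frac{\sqrt{2q}}{\ell}\|W\|_2^2,\\
\|W(\cdot+\ii y)-W\|_2^2=\left(e^{1/\ell^2}-2e^{1/(4\ell^2)}+1\right)\|W\|_2^2\leq\frac{2}{\ell^2}\|W\|_2^2.
\end{gather*}
We combine these with \eqref{eq:Shift}, $|f(t)|\leq1$ and $|W(t+\ii y)|^2\leq eW(t)^2$. By a contour shift and Plancherel's theorem,
\begin{equation}
\label{eq:Plancherel}
\int(e^{-\omega\cdot y}-1)^2|\hat g(\omega)|^2\dd\omega=\|g(\cdot+\ii y)-g\|_2^2\leq K^q\ell^{q-1}.
\end{equation}

Sum \eqref{eq:Plancherel} over $y$ in a $1/2$-net of the unit sphere with at most $5^q$ points. For every $\omega$, some point of the net has $-\omega\cdot y\geq\|\omega\|/2$. Since $(e^u-1)^2\geq u^2e^u$, we obtain the first of the two bounds
\[
\int\|\omega\|^2e^{\|\omega\|/2}|\hat g|^2\dd\omega\leq K^q\ell^{q-1},\qquad\int e^{\|\omega\|/2}|\hat g|^2\dd\omega\leq K^q\ell^q.
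\]
The second follows by using the first for $\|\omega\|\geq1$ and $\|\hat g\|_2\leq\|W\|_2$ for $\|\omega\|<1$. As $\int e^{-\|\omega\|/2}\dd\omega=2^qq!\,\textnormal{vol}(B_1)\leq(K\sqrt q)^q$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:Windowed}
|g|_1\leq K^q\beta^{(q-1)/2},\qquad|g|_0\leq K^q\beta^{q/2}.
\end{equation}

It remains to remove the factor $W$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and let
\[
Q(t):=\E\left[e^{\sqrt q\,Z\cdot t}\,\chi(Z\cdot t/\|Z\|)\right].
\]
Then $Q(t)=e^{q\|t\|^2/2}$ on $B_1$, so $f=g\,Q(\cdot/\beta)$ on $B_\beta$. By \eqref{eq:Ridge},
\[
\|Q\|_\A\leq K\,\E e^{4\sqrt q\|Z\|}\leq Ke^{16q}\,\E e^{\|Z\|^2/4}\leq K^q.
\]
By \eqref{eq:Leibniz}, $C(f;\beta)\leq|g|_1|Q|_0+\beta^{-1}|g|_0|Q|_1$, and (b) follows from \eqref{eq:Windowed}.
\end{proof}

{\bf Remark.} Boundedness of $f$ on a tube alone would give $\beta^{q/2}$ in (b). The sharp exponent comes from \eqref{eq:Shift}, whose right hand side is the divergence of a bounded field and therefore integrates to a surface area.

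\subsection{A Lower Bound for Every Extension}

For $d\geq2$ and $\beta>0$, define on $\R^d$ the radial functions
\[
N(t):=\frac{M_d(\|t\|)}{M_d(\beta/2)},\qquad F_1:=\log(1+N),\qquad F_2:=\frac{N}{1+N}.
\]
Note that $M_d(\|t\|)$ is the average of $e^{x\cdot t}$ over the unit sphere. Thus $2F_2-1$ is the element of $\F_1$ for which $\nu$ is proportional to a mass $M_d(\beta/2)$ at $(s,x)=(-1,0)$ plus the uniform probability measure on $\{s=1,\|x\|=1\}$. If we add a mass $M_d(\beta/2)$ at $(1,0)$, we obtain $\tanh(F_1/2)\in\F_1$.

\begin{theorem}
\label{Thm:Lower}
There are absolute constants $c_0,\Lambda_0>0$ such that, if $d\geq2$ and $\Lambda_d\geq\Lambda_0$, then
\[
C(F_j;\beta)\geq(c_0\Lambda_d)^{(d-1)/2},\qquad j=1,2.
\]
\end{theorem}

\begin{proof}
We estimate from both sides how well polynomials of degree less than $d$ approximate the radial derivative of $F_j$ near the radius $\rho_0:=\beta/2$.

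\emph{Step 1: rescaling.} Let $a:=M_d'/M_d$. For $\rho>0$ we have $0<a(\rho)\leq1$, because $|\xi|\leq1$ and, by Proposition~\ref{Prop:Bessel}, $a(\rho)=\sum_l2\rho/(\rho^2+z_l^2)$. This formula also gives $a'(\rho)\leq a(\rho)/\rho$. By the differential equation,
\[
1=a'+a^2+\frac{d-1}{\rho}a\leq\left(1+\frac d\rho\right)a.
\]
Hence $\lambda:=\rho_0a(\rho_0)\geq\rho_0^2/(d+\rho_0)\geq\Lambda_d/4$. Taking $\Lambda_0\geq8$, we have $\rho_0\geq\lambda\geq2$ and $a(\rho_0)\geq1/(d+1)$.

Let $p_l:=\rho_0^2/(\rho_0^2+z_l^2)\in(0,1)$, so that $\sum_lp_l=\lambda/2$, and define the entire function
\[
Y(\zeta):=\frac{M_d(\rho_0(1+\zeta/\lambda))}{M_d(\rho_0)}=\prod_l\left(1+p_l\left(\frac{2\zeta}{\lambda}+\frac{\zeta^2}{\lambda^2}\right)\right).
\]
If $\Lambda_0$ is large enough, taking logarithms shows that $|Y(\zeta)-e^\zeta|\leq K/\lambda$ for $|\zeta|\leq10$. By Cauchy's estimate, $|Y'(\zeta)-e^\zeta|\leq K/\lambda$ for $|\zeta|\leq8$. After increasing $\Lambda_0$, Rouch\'e's theorem on the disk $|\zeta-\ii\pi|\leq1/2$ gives a point $\zeta_0$ with
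\begin{equation}
\label{eq:Pole}
|\zeta_0|\leq4,\qquad1+Y(\zeta_0)=0,\qquad|Y'(\zeta_0)|\geq1/2.
\end{equation}
For $\zeta\in[-1,1]$, the radius $\rho_0(1+\zeta/\lambda)$ lies in $(0,\beta)$. The radial derivative of $F_j$ at this radius is $a(\rho_0)G(\zeta)$, where $G:=Y'/(1+Y)^j$.

\emph{Step 2: $G$ is far from polynomials.} Let $P$ be a complex polynomial of degree less than $d$ and let $\Delta:=\max_{[-1,1]}|G-P|$. We claim that
\begin{equation}
\label{eq:Far}
\Delta\geq K^{-d}.
\end{equation}
We may assume that $\Delta\leq1$. On $[-1,1]$ we have $Y>0$, so $|G|\leq K$ and $|P|\leq K$ there. Define
\[
H(w):=\left(Y'-(1+Y)^jP\right)\left(\tfrac12(w+w^{-1})\right),\qquad1\leq|w|\leq15.
\]
The argument $\frac12(w+w^{-1})$ has modulus at most $8$, and it lies in $[-1,1]$ when $|w|=1$. Thus $|H|\leq K\Delta$ for $|w|=1$ and, by Proposition~\ref{Prop:Complex}(a), $|H|\leq K^d$ for $|w|=15$. By \eqref{eq:Pole}, we can write $\zeta_0=\frac12(w_0+w_0^{-1})$ with $1\leq|w_0|\leq9$, and $|H(w_0)|\geq1/2$. Since $1-\log9/\log15>1/6$, Proposition~\ref{Prop:Complex}(b) gives $1/2\leq K^d\Delta^{1/6}$. This proves \eqref{eq:Far}.

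\emph{Step 3: each frequency is close to a polynomial.} Let $J(u):=\E e^{\ii u\xi}$. We first show that
\begin{equation}
\label{eq:Decay}
|J^{(m)}(u)|\leq K^d(d/u)^{(d-1)/2},\qquad u>0,\quad0\leq m\leq d+1.
\end{equation}
For $u\leq4d$, this follows from $|J^{(m)}|\leq1$. For $u>4d$, deform the contour in
\[
J^{(m)}(u)=\kappa_d\int_{-1}^1(\ii\xi)^me^{\ii u\xi}(1-\xi^2)^{(d-3)/2}\dd\xi
\]
to the two rays $\xi=\pm1+\ii y$, $y\geq0$. On these rays $|\xi|\leq e^y$ and $|1-\xi^2|=y\sqrt{4+y^2}$, where $1\leq\sqrt{4+y^2}\leq2e^{y/2}$. Since $m+d/2\leq2d<u/2$,
\[
|J^{(m)}(u)|\leq2^{d+1}\kappa_d\int_0^\infty y^{(d-3)/2}e^{-uy/2}\dd y=\frac{2^{d+1}\Gamma(d/2)}{\sqrt\pi}\left(\frac2u\right)^{(d-1)/2}.
\]
As $\Gamma(d/2)\leq d^{(d-1)/2}$, this proves \eqref{eq:Decay}.

Next, for each $u>0$ we find a polynomial $P_u$ of degree less than $d$ such that
\begin{equation}
\label{eq:Near}
\max_{\zeta\in[-1,1]}\left|J'(u(1+\zeta/\lambda))-P_u(\zeta)\right|\leq K^d\lambda^{-(d-1)/2}.
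\end{equation}
The argument of $J'$ is at least $u/2$. If $u\geq d\lambda$, then $P_u=0$ works by \eqref{eq:Decay}. If $u<d\lambda$, let $P_u$ be the Taylor polynomial of degree $d-1$ at $\zeta=0$. By \eqref{eq:Decay} with $m=d+1$ and by $d!\geq(d/e)^d$, the remainder is at most
\[
\frac{(u/\lambda)^d}{d!}\,K^d\left(\frac du\right)^{(d-1)/2}\leq(eK)^d\left(\frac{u}{d\lambda}\right)^{(d+1)/2}\lambda^{-(d-1)/2}.
\]
This proves \eqref{eq:Near}. The coefficients of $P_u$ are bounded measurable functions of $u$.

\emph{Step 4: conclusion.} Let $\mu$ be any measure that represents $F_j$ on $B_\beta$ as in \eqref{eq:Rep}. Average \eqref{eq:Rep} over the sphere of radius $\rho$ and differentiate in $\rho$. Both operations are justified by $\int\|\omega\|\dd|\mu|<\infty$. We obtain
\[
a(\rho_0)G(\zeta)=\int\|\omega\|\,J'\big(\rho_0\|\omega\|(1+\zeta/\lambda)\big)\dd\mu(\omega),\qquad\zeta\in[-1,1].
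\]
Apply \eqref{eq:Far} to $P=a(\rho_0)^{-1}\int\|\omega\|P_{\rho_0\|\omega\|}\dd\mu(\omega)$. Together with \eqref{eq:Near}, this gives
\[
\frac{K^{-d}}{d+1}\leq K^d\lambda^{-(d-1)/2}\int\|\omega\|\dd|\mu|(\omega).
\]
Since $\lambda\geq\Lambda_d/4$ and $d\leq2(d-1)$, the theorem follows.
\end{proof}

\subsection{The Smallest Barron Constant}

We can now prove our main result. When the noise is large, the matching example places $T$ in a subspace whose dimension is of order $\beta^2$.

\begin{theorem}
\label{Thm:Main}
There are absolute constants $c,K>0$ such that, for all $q\geq1$ and $\gamma,r>0$,
\[
\frac{c}{\gamma^2}(1+c\Lambda)^{\frac{q-1}{2}}\leq C^*(q,\gamma,r)\leq\frac{K}{\gamma^2}(1+K\Lambda)^{\frac{q-1}{2}},\qquad\Lambda=\frac{r^2}{\gamma^2(q\gamma^2+r)}.
\]
The lower bound also holds with $\theta:=\tanh^{-1}\eta$ in place of $\eta$. For both $\eta$ and $\theta$, it holds even if $P_{S,T}$ is required to satisfy $\mathbb{P}(S=1)=1/2$.
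\end{theorem}

\begin{proof}
By \eqref{eq:Reduction}, it suffices to bound $\mathcal{C}_q(\beta)$ in terms of $\Lambda=\beta^2/(q+\beta)$.

\emph{Upper bound.} For $q=1$, Theorem~\ref{Thm:Large}(b) and monotonicity in $\beta$ give $\mathcal{C}_1(\beta)\leq K$. Let $q\geq2$, so that $K^q\leq(K^4)^{(q-1)/2}$. If $\beta\geq q$, then $\beta\leq2\Lambda$ and Theorem~\ref{Thm:Large}(b) gives the claim. If $\sqrt q\leq\beta\leq q$, then $(\beta/\sqrt q)^q\leq\sqrt q\,(2\Lambda)^{(q-1)/2}$ and Theorem~\ref{Thm:Large}(a) gives the claim. If $\beta\leq\sqrt q$, then $\Lambda\leq1$ and $\beta^2\leq4(q-1)\Lambda$. In this case the claim follows from \eqref{eq:Upper1}, because convexity gives
\[
e^{K\beta^2}\leq(e^{8K\Lambda})^{(q-1)/2}\leq(1+e^{8K}\Lambda)^{(q-1)/2}.
\]

\emph{Lower bound.} Let $X$ denote either $\mathcal{C}_q(\beta)$ or the supremum of $C(\tanh^{-1}f;\beta)$ over non-constant $f\in\F_1$. Since $\tanh(t_1)$ belongs to $\F_1$, the gradient at the origin shows that $X\geq1$. We may assume that $\Lambda_0\geq\max\{1,4/c_0\}$. Applying Theorem~\ref{Thm:Lower} to $2F_2-1$ or $\tanh(F_1/2)$, viewed as a function of the first $d$ coordinates, we get
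\begin{equation}
\label{eq:LowerD}
X\geq\tfrac12(c_0\Lambda_d)^{(d-1)/2}\qquad\textnormal{whenever }2\leq d\leq q\textnormal{ and }\Lambda_d\geq\Lambda_0.
\end{equation}
Note that $(1+c\Lambda)^{(q-1)/2}\leq e^{c\beta^2/2}$. Hence, if $q=1$ or $\beta<2\Lambda_0$, the bound $X\geq1$ suffices. If $q\geq2$ and $\Lambda\geq\Lambda_0$, take $d=q$ in \eqref{eq:LowerD} and use $c_0\Lambda\geq1+c_0\Lambda/2$. In the remaining case, $\beta\geq2\Lambda_0$ and $\Lambda<\Lambda_0$. Take $d=\lfloor\beta^2/(2\Lambda_0)\rfloor\geq2$. Then $d+\beta\leq\beta^2/\Lambda_0$, so $\Lambda_d\geq\Lambda_0>\Lambda_q$ and $d<q$. For small $c$, \eqref{eq:LowerD} gives
\[
X\geq2^{d-2}\geq\tfrac18\,2^{\beta^2/(2\Lambda_0)}\geq\tfrac18(1+c\Lambda)^{(q-1)/2}.
\]

\emph{Balanced attributes.} Changing $P_S$ while keeping $P_{T|S}$ only adds a constant to $\theta$. For $\eta$, let $\bar s=\E S$ and generate $S'\in\{\pm1\}$ from $S$ alone with $\E(S'|S)=(S-\bar s)/(1+|\bar s|)$. Then $\E S'=0$, and the conditional expectation of $S'$ is $(\eta-\bar s)/(1+|\bar s|)$. Its smallest Barron constant is at least $C(\eta;r)/2$.
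\end{proof}

{\bf Remark.} The function $\theta$ is half the posterior log-odds. Its Barron constant controls the guarantee in \cite[Thm.~2]{dks} for networks with a hyperbolic tangent output, so that guarantee is subject to the same lower bound.

\section{Applications}

We now describe what Theorem~\ref{Thm:Main} means for an auditor who relies on Proposition~\ref{Prop:Audit}.

\subsection{Setting}

Let $r=1+3\gamma\sqrt q$. By Gaussian concentration, the truncation discards a sample with probability at most $\mathbb{P}(\|Z\|>3\sqrt q)\leq e^{-2q}$. With $u=\gamma\sqrt q$, we have $\gamma^2\Lambda=(1+3u)^2/(1+3u+u^2)\in[1,9]$. Hence $b^*:=rC^*(q,\gamma,r)$ satisfies
\begin{equation}
\label{eq:bstar}
c\,\frac{1+\gamma\sqrt q}{\gamma^2}\left(1+\frac{c}{\gamma^2}\right)^{\frac{q-1}{2}}\leq b^*\leq K\,\frac{1+\gamma\sqrt q}{\gamma^2}\left(1+\frac{K}{\gamma^2}\right)^{\frac{q-1}{2}}.
\end{equation}

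\subsection{Distribution-Free Guarantees}

The upper bound in \eqref{eq:bstar} can be used as $b$ in \eqref{eq:Audit} for any model with outputs in $B_1$ and any data. In particular, $T$ need not have a density, as is the case in membership inference over a finite population. For $\gamma\leq1$, we have $(c/\gamma)^{q+1}\leq b^*\leq(K/\gamma)^{q+1}$. Therefore, for $\epsilon\in(0,1)$, the conditions
\[
k\geq\frac{(K/\gamma)^{2q+2}}{\epsilon^2}\quad\textnormal{and}\quad n\geq\frac{(K/\gamma)^{4q+4}\log(1/\delta)}{\epsilon^2}
\]
imply that $\mathcal{L}\geq\mathcal{L}_{k,\mathcal{S}_n}-\epsilon$ with probability at least $1-\delta$.

\subsection{The Noise Needed in High Dimension}

Since $\mathcal{L}_{k,\mathcal{S}_n}\leq1$, the bound \eqref{eq:Audit} says nothing unless $k>4b^2$. This remains so with infinitely many samples and with the term $8b/\sqrt k$ removed. Let $\gamma$ depend on $q$. Then
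\begin{equation}
\label{eq:Threshold}
b^*\textnormal{ is bounded by a polynomial in }q\quad\Longleftrightarrow\quad\gamma^2=\Omega(q/\log q).
\end{equation}
Indeed, \eqref{eq:bstar} gives $b^*\leq K(\gamma^{-2}+\sqrt q/\gamma)e^{Kq/\gamma^2}$, which proves sufficiency. When $\gamma^2\leq q$, it also gives $b^*\geq c(1+c/\gamma^2)^{(q-1)/2}$, which proves necessity.

The noise in \eqref{eq:Threshold} is so large that it ensures a good deal of privacy without any audit. For a balanced attribute, Pinsker's inequality and the capacity bound for the Gaussian channel give $\E\,\eta(T+\gamma Z)^2\leq2I(S;T+\gamma Z)\leq\gamma^{-2}$. After truncation, $\mathcal{L}\geq1-2\gamma^{-2}=1-O(\log q/q)$.

{\bf Remark.} In the linear example of \cite{dkls}, strong privacy comes with a small Barron constant. This does not hold in general. In our balanced example, flip $S$ independently with probability $1/(1+e^\alpha)$, where $\alpha>0$. The posterior odds then lie in $[e^{-\alpha},e^\alpha]$ at every output, while $\eta$ is only multiplied by $\tanh(\alpha/2)$. For fixed $\alpha$ and $\gamma$, the constant remains exponential in $q$.

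{\bf Remark.} Other natural truncation sets also lead to large constants. Suppose that a closed convex set contains $x+\gamma Z$ with probability greater than $1/2$ for every $x\in B_1$. By separation, it contains $B_1$. For $\gamma\leq q^{-1/2}$, Theorem~\ref{Thm:Main} with $r=1$ then gives the same lower bound $(c/\gamma)^{q+1}$. Likewise, the cube $[-1,1]^q$ contains a ball of dimension $d=\lfloor\sqrt q\rfloor$ and radius $\sqrt d$, in the span of the indicators of $d$ disjoint blocks of $d$ coordinates. Placing $T$ in this span shows that, for fixed $\gamma$, truncation to any cube containing $[-1,1]^q$ has a worst-case constant of at least $e^{\Omega(\sqrt q)}$.

\section{Concluding Remarks}

We determined the worst-case smallest Barron constant that results from Gaussian noise and truncation to a ball, up to the absolute constants in \eqref{eq:Main}. For low-dimensional outputs, such as confidence scores, the guarantee of \cite{dkls} thus holds for every data distribution at a cost polynomial in $1/\gamma$. For high-dimensional representations at a fixed noise level, no choice of extension avoids an exponential cost in the worst case. We have not identified the exact base of this exponential. Our lower bound concerns the Barron constant, which requires matching $\eta$ exactly on the whole support. It does not bound the width needed to approximate $\eta$ in mean square, so it leaves room for guarantees based on other measures of regularity.

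\end{document}
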